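# A SHORT PROOF OF NOGAMI'S RISK BOUNDS FOR EMPIRICAL BAYES ESTIMATION IN THE UNIFORM $U(0,\theta)$ DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

> Suppose that $X$ is uniform on $(0,\theta)$ and that $\theta$ has an unknown prior on $(0,m)$, with $m$ known and finite. Nogami (1988) studied an empirical Bayes estimator of $\theta$ based on $n$ past observations and a window of width $h$. She bounded its excess squared-error risk from above, under two conditions on the prior, and from below, for the prior degenerate at $1$. This note derives both bounds from one linear identity and moments of the binomial distribution, without a ratio lemma or weak convergence. The upper bound holds for every prior on $(0,m)$ and has smaller constants, and the lower bound is explicit for finite $n$. For $h=n^{-1/2}$, the rate $O(n^{-1/2})$ is shown to be uniform over all priors on $(0,m)$.

*AMS subject classifications.* Primary 62C12; secondary 62F10.

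*Key words and phrases.* Empirical Bayes, excess risk, uniform distribution, truncated ratio estimator.

**1. Introduction.** Empirical Bayes (EB) estimation, in the sense of Robbins (1964), was treated for the family $U(0,\theta)$ by Fox (1978), and convergence rates were given by Wei (1983) and Nogami (1988). Later work on EB estimation of truncation parameters includes Datta (1991b), Huang and Liang (1997) and Ma and Balakrishnan (2000).

Let $k$ and $K$ be the marginal pdf and cdf of an observation $X$. Nogami's class $\mathscr G$ consists of the priors supported in $(0,m)$ for which $k(0)$ and $M=E\{K(X)(1-K(X))/k^2(X)\}$ are finite. Her Theorem 1 bounds the excess risk of the estimator (3.2) below, for priors in $\mathscr G$, by

$$
R_n-R\le 8Mn^{-1}+12m^2\{m(nh)^{-1}+k(0)h\}. \tag{1.1}
$$

Her Theorem 2 concerns the same estimator and the prior degenerate at $1$. If $\varepsilon>0$, $0<h<\delta<1$, $h\to0$ and $nh\to\infty$, it gives, for all large $n$,

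$$
R_n-R\ge\{3^{-1}(1-\delta^3)-\varepsilon\}(nh)^{-1}. \tag{1.2}
$$

The original proof of (1.1) rests on a moment inequality for ratios due to Singh (1974). The proof of (1.2) is a separate argument, which establishes asymptotic normality in two lemmas and then passes from weak convergence to integrated second moments.

Here both bounds are read from the identity (3.3), which is checked by substitution. Solved for the error of the estimator, it gives (1.1). Solved for the error of the density estimate, it gives (1.2). The separation of bias from variance in Section 3 is retained from Nogami. The closest earlier device is the pointwise form of Singh's inequality due to Datta (1991a), and the first inequality in (3.5) is a variant of it. That inequality works in one direction only and has a nonrandom coefficient. The identity works in both directions, and its random coefficient also yields a bound that is uniform over priors on $(0,m)$. I have not been able to consult the full texts of the later papers cited above, and I claim no priority for this uniform bound. None of the cited results is used in the proofs.

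**2. The empirical Bayes problem.** Fix $0<m<\infty$ and let $G$ be any prior on $(0,m)$. The pairs $(X_1,\theta_1),\dots,(X_n,\theta_n),(X,\theta)$ are i.i.d., where $\theta$ has distribution $G$ and, given $\theta$, $X$ is uniform on $(0,\theta)$. An EB estimator $\phi_n(X)$ of $\theta$ may depend on $X_1,\dots,X_n$ as well as on $X$. Let $R_n$ be its mean squared error, and let $R$ be that of the posterior mean $\phi_G(X)$.

Write $\mathbf E_x$ for expectation over $X_1,\dots,X_n$ with $X=x$ held fixed, and put $I=\{x>0:k(x)>0\}\subset(0,m)$. Since $\theta-\phi_G(X)$ has mean zero given all the observations, every bounded estimator satisfies

$$
R_n-R=\int_I k(x)\,\mathbf E_x\{\phi_n(x)-\phi_G(x)\}^2\,dx. \tag{2.1}
$$

The indicator of an event $A$ is written $[A]$, and $\wedge$ and $\vee$ stand for minimum and maximum. The argument $x$ is usually omitted.

**3. An upper bound for $R_n-R$.** Put $S=1-K$. For $0\le x<m$,

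$$
k(x)=\int_{(x,m)}\theta^{-1}\,dG(\theta),\qquad S(x)=\int_{(x,m)}(\theta-x)\theta^{-1}\,dG(\theta).
$$

Thus $k$ is nonincreasing, and $S/k$ is the posterior mean of $\theta-x$. This gives the representation used by Fox and Nogami: on $I$,

$$
\phi_G=x+\psi,\qquad \psi=S/k\in[0,m-x]. \tag{3.1}
$$

In particular $M=\int_I K\psi\,dx\le m^2/2$, so $M$ is always finite.

For $h>0$ and $0<x<m$, let

$$
S_n=n^{-1}\sum_{j=1}^n[X_j>x],\qquad k_n=(nh)^{-1}\sum_{j=1}^n[x<X_j\le x+h].
$$

Nogami's estimator is

$$
\phi_n=(x+S_n/k_n)\wedge m, \tag{3.2}
$$

where $a/0=\infty$ for $a>0$. When $S_n=k_n=0$ we allow any value of $\phi_n$ in $[0,m]$, so the convention for $0/0$ is immaterial.

For $x\in I$ define

$$
t=\phi_n-x,\qquad d=\phi_n-\phi_G=t-\psi,\qquad r=S_n-tk_n.
$$

Then $|t|\le m$. Substituting $k\psi=S$ gives the identity

$$
kd+r=(S_n-S)-t(k_n-k). \tag{3.3}
$$

If $S_n\le(m-x)k_n$, then $r=0$ by the definition of $\phi_n$. Otherwise $t=m-x$ and $r>0$. Hence

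$$
\text{either } r=0,\qquad\text{or } r>0 \text{ and } d=m-\phi_G\ge0. \tag{3.4}
$$

Let $\bar k=\mathbf E_xk_n=h^{-1}\int_x^{x+h}k(y)\,dy$, which lies between $k(x+h)$ and $k(x)$. By (3.4), the two terms on the left of (3.3) never have opposite signs. Therefore

$$
k|d|\le|S_n-S|+|t|\,|k_n-k|\le|S_n-S|+m|k_n-\bar k|+|t|(k-\bar k). \tag{3.5}
$$

The counts $nS_n$ and $nhk_n$ are binomial, and together with the bounds on $\bar k$ this gives

$$
\mathbf E_x(S_n-S)^2=\frac{KS}{n},\qquad \mathbf E_x(k_n-\bar k)^2\le\frac{k}{nh},\qquad (k-\bar k)^2\le k\{k(x)-k(x+h)\}.
$$

Square (3.5), using $(a+b+c)^2\le3(a^2+b^2+c^2)$, take expectations, divide by $k$ and integrate over $I$. By (2.1),

$$
R_n-R\le3\Big\{\frac Mn+\frac{m^3}{nh}+B\Big\},\qquad B=\int_I\mathbf E_x(t^2)\{k(x)-k(x+h)\}\,dx. \tag{3.6}
$$

Since $t^2\le m^2$ and $\int_0^\infty\{k(x)-k(x+h)\}\,dx=K(h)$, we have proved

**THEOREM 1.** *For every prior on $(0,m)$, every $n\ge1$ and every $h>0$, the estimator (3.2) satisfies*

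$$
R_n-R\le3Mn^{-1}+3m^2\{m(nh)^{-1}+K(h)\}.
$$

As $K(h)\le k(0)h$, this contains (1.1).

Nogami's display (3.8) asserts further that, for $h=n^{-1/2}$, the rate $n^{-1/2}$ is uniform over $\mathscr G$. This does not follow directly from (1.1), because $k(0)=\int\theta^{-1}dG(\theta)$ is unbounded on $\mathscr G$. It does follow from (3.6).

**PROPOSITION 3.1.** *Under the assumptions of Theorem 1,*

$$
R_n-R\le\tfrac92m^2n^{-1}+3m^3(nh)^{-1}+6mh.
$$

*In particular, for $h=n^{-1/2}$ and every prior on $(0,m)$,*

$$
R_n-R\le(3m^3+\tfrac92m^2+6m)\,n^{-1/2}.
$$

PROOF. The count $V=nhk_n$ is binomial with parameters $n$ and $p(x)=K(x+h)-K(x)$. If $V\ge1$, then $0\le t\le S_n/k_n\le nh/V$. So $t^2\le f(V)$, where $f(v)=\{m\wedge(nh/v)\}^2$ and $f(0)=m^2$.

The function $p$ is absolutely continuous, takes values in $[0,1]$, and satisfies $-p'(x)=k(x)-k(x+h)\ge0$ for almost all $x>0$. Changing the variable in $B$ from $x$ to $p$ and evaluating the beta integrals, we get

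$$
B\le\sum_{v=0}^nf(v)\int_0^1\binom nv p^v(1-p)^{n-v}\,dp=\frac1{n+1}\sum_{v=0}^nf(v).
$$

Since $f$ is nonincreasing, the last sum is at most $f(0)+\int_0^\infty f(v)\,dv=m^2+2mnh$. Now insert $B\le m^2/n+2mh$ and $M\le m^2/2$ in (3.6). □

**4. A lower bound for $R_n-R$.** We now solve (3.3) for $k_n-k$. The prior is degenerate at $1$, which requires $m>1$.

**THEOREM 2.** *Let $m>1$, let $G$ be degenerate at $1$, and put $c=1\vee(m-1)^{-1}$. If $0<h<1$ and $nh\ge1$, the estimator (3.2) satisfies*

$$
\{nh(R_n-R)\}^{1/2}\ge3^{-1/2}-h^{1/2}-2c(nh)^{-1/2}. \tag{4.1}
$$

*Consequently, if $h\to0$ and $nh\to\infty$, then $\liminf nh(R_n-R)\ge1/3$, and (1.2) holds.*

PROOF. On $I=(0,1)$ we have $k=\phi_G=1$ and $\psi=S=1-x$. With $Z=k_n-1$ and $t=\psi+d$, the identity (3.3) reads

$$
\psi Z=(S_n-S)-d-dZ-r.
$$

It follows that

$$
\psi|Z|\le|d|+|S_n-S|+cZ^2. \tag{4.2}
$$

Indeed, this is trivial unless $|d|<|Z|$. In that case, if $r=0$, use $|dZ|\le Z^2$. If $r>0$, then (3.4) gives $m-1=d<|Z|$, whence $|Z|\le cZ^2$.

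Write $\|Y\|^2=\int_0^{1-h}\mathbf E_xY^2\,dx$. For $0<x<1-h$ the count $nhk_n$ is binomial with parameters $n$ and $h$, so

$$
\mathbf E_xZ^2=\frac{1-h}{nh},\qquad \mathbf E_xZ^4\le\frac{nh+3(nh)^2}{(nh)^4}\le\frac4{(nh)^2}.
$$

Also $\mathbf E_x(S_n-S)^2=x(1-x)/n$. Hence

$$
\|\psi Z\|^2=\frac{(1-h)(1-h^3)}{3nh}\ge\frac{(1-h)^2}{3nh},\qquad \|S_n-S\|^2\le\frac1{6n},\qquad \|Z^2\|\le\frac2{nh}.
$$

By (2.1), (4.2) and the triangle inequality,

$$
(R_n-R)^{1/2}\ge\|d\|\ge\frac{1-h}{\sqrt{3nh}}-\frac1{\sqrt{6n}}-\frac{2c}{nh}.
$$

Multiplying by $\sqrt{nh}$ gives (4.1), because $h/\sqrt3+\sqrt{h/6}\le\sqrt h$. □

REMARK. The condition $h\to0$ is a standing assumption in Nogami's paper, but it is not repeated in her Theorem 2. It can be dropped. Let $0<h<1$, $nh\ge1$ and $1-2h/3<x<1-h/3$. Then $S_n=hk_n$, and $S_n>0$ with probability $1-x^n\ge1-e^{-1/3}>1/4$. On this event $d=(x+h-1)\wedge(m-1)\ge h/(3c)$. Therefore $R_n-R\ge h^3/(108c^2)$. Using this bound when $h\ge(nh)^{-1/4}$, and (4.1) otherwise, we obtain $\liminf nh(R_n-R)\ge1/3$ whenever $0<h<1$ and $nh\to\infty$.

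For $m>1$ and $h=n^{-1/2}$, Proposition 3.1 and Theorem 2 show that the supremum of $R_n-R$, over $\mathscr G$ or over all priors on $(0,m)$, has exact order $n^{-1/2}$. Like (1.2), this is a statement about the estimator (3.2), and it is not a lower bound for all EB estimators.

**5. Example.** Let $G$ be uniform on $(0,m)$. Then $k(x)=m^{-1}\log(m/x)$ for $0<x<m$, so $k(0)=\infty$ and (1.1) does not apply. For $h\le m$ we have $K(h)=(h/m)\{1+\log(m/h)\}$. With $h=n^{-1/2}$, Theorem 1 gives $R_n-R=O(n^{-1/2}\log n)$, and Proposition 3.1 removes the logarithm.
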